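# Algorithms for equilibrium problems that are monotone up to unknown aggregates

Claude

*Autonomous unpublished manuscript*

We bound the cost of solving nonmonotone equilibrium problems whose dual problem may have no solution. The feasible set is compact and convex, and the bifunction is Lipschitz continuous, weakly monotone, and convex in its second variable. Suppose that the violation of monotonicity at two points is at most $\Lambda$ times the distance between their images under some continuous map into $[0,1]^d$. Our first algorithm never evaluates this map. After normalization of the data, it finds an $\epsilon$-solution with $((d+\Lambda)/\epsilon)^{O(d^2\log(1/\epsilon))}$ strongly convex programs, whatever the dimension of the space. Our second algorithm treats mixed variational inequalities with a Lipschitz Jacobian. Its cost is polynomial in $1/\epsilon$ and in the largest number of points near the feasible set that pairwise violate monotonicity by a fixed multiple of $\epsilon^6$. For deterministic algorithms, an exponent at least linear in $d$ is unavoidable.

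*Keywords:* Equilibrium problem; Nonmonotone bifunction; Auxiliary problem principle; Aggregate; Oracle complexity; Mixed variational inequality

*Mathematics Subject Classifications:* 65K15; 90C33; 90C60

## 1. Introduction and the problem statement

Throughout, $K\subset\mathbb R^n$ is nonempty, compact and convex. The function $f:K\times K\to\mathbb R$ vanishes on the diagonal and is convex in its second variable. We study the equilibrium problem of Blum and Oettli [3]:

$$\text{Find } x^*\in K \text{ such that}\quad f(x^*,y)\ge 0\quad\text{for all } y\in K. \tag{PEP}$$

A point $x\in K$ is an *$\epsilon$-solution* if $f(x,y)\ge-\epsilon$ for all $y\in K$. The cost of an algorithm is the number of strongly convex programs

$$\min_{y\in K}\Big\{\rho f(x,y)+\tfrac12\|y-z\|^2\Big\} \tag{1.1}$$

that it solves. We assume exact real arithmetic.

Quoc Tran, Le Dung and Nguyen [16] built extragradient algorithms from such programs. Their analysis replaces monotonicity by the existence of a solution to the dual problem, that is, a point $a\in K$ with $f(y,a)\le0$ for all $y\in K$. The same hypothesis, also called the Minty condition, underlies the recent ellipsoid methods of Anagnostides et al. [2] and Soleymani et al. [13]. It can fail even when the nonmonotonicity involves a single coordinate, and the extragradient iteration may then be repelled by the only solution (Example 5.1). For general Lipschitz problems, Hirsch, Papadimitriou and Vavasis [8] proved that the cost is exponential in $n$.

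Another line of work exploits nonconvexity or nonmonotonicity of low rank. One freezes a few aggregate quantities, solves the tractable problem that remains, and searches over the frozen values. This idea appears in the treatment of Cournot markets [14], indefinite quadratic programs [17], games of fixed rank [10] and aggregative games [5]; see also [11]. In these works the aggregate is given, or can be read off the data.

We show that the aggregate only has to exist. Put

$$m(x,y):=f(x,y)+f(y,x),$$

so that $f$ is monotone exactly when $m\le0$. Suppose that some continuous map $\sigma:K\to[0,1]^d$ satisfies

$$m(x,y)\le\Lambda\|\sigma(x)-\sigma(y)\|_\infty\qquad\forall x,y\in K. \tag{1.2}$$

The map $\sigma$ may be nonlinear and nonsmooth, and the algorithm has no access to it. We prove three results.

* If $f$ is Lipschitz continuous and weakly monotone, normalized as in Section 2, then $((d+\Lambda)/\epsilon)^{O(d^2\log(1/\epsilon))}$ programs suffice (Theorem 3.4). The bound does not depend on $n$. Neither a dual solution nor the Lipschitz-type condition of [16] is required.
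* For normalized mixed variational inequalities with a Lipschitz Jacobian that can be evaluated, the cost is polynomial in $1/\epsilon$ and in a packing number determined by $m$ alone (Theorem 4.3). If (1.2) holds on a neighbourhood of $K$, the cost is $(\Lambda/\epsilon)^{O(d)}$.
* For fixed $d\ge3$, deterministic algorithms need $\Omega(\epsilon^{-(d-2)/3})$ oracle calls, even when $\sigma$ is known (Proposition 5.1).

Every Lipschitz, weakly monotone problem satisfies (1.2) with $d=n$. The first result therefore grades this whole class, from monotone problems to the general Brouwer problem. We know of no earlier bound under (1.2), with $\sigma$ unknown, that avoids exponential dependence on $n$.

The difficulty is that the algorithm cannot tell to which value of $\sigma$ a piece of information belongs. Branching over all possibilities at each step of an extragradient method would cost exponentially much in the number of steps. We instead use $O(\log(1/\epsilon))$ nested regularizations and retain only points whose accuracy has been checked. Condition (1.2) keeps the resulting lists short. The map $\sigma$ appears only in the proof, where Brouwer's theorem in dimension $d$ shows that one combination of listed points succeeds.

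Several ingredients have precedents. Nested regularization was used for convex problems by Allen-Zhu [1]. Interpolation over a triangulation, combined with a fixed point argument, was used for forecasting by Kakade and Foster [9]. Our second algorithm combines continuation [4,6] with a grid on a negative eigenspace, as in [17].

Section 2 fixes the assumptions and introduces the regularized problem. Section 3 treats general bifunctions, and Section 4 treats smooth mixed variational inequalities. Examples and the lower bound are in Section 5.

## 2. Aggregates and a fixed point formulation

We assume that $K$ has diameter at most $1$ and that $0<\epsilon\le1/2$. In Sections 2 and 3 we also assume:

**(A1)** $f$ is $1$-Lipschitz in each variable;

**(A2)** $m(x,y)\le\|x-y\|^2$ for all $x,y\in K$.

Condition (A2) is weak monotonicity, as used by Konnov [12]. It holds, up to a constant factor, for every mixed variational inequality with a single-valued Lipschitz operator. Other values of the constants are reduced to these by rescaling $K$, $f$ and $\epsilon$.

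*Definition 2.1* Let $d\ge1$ and $\Lambda\ge1$. The bifunction $f$ is *monotone up to $d$ aggregates with constant $\Lambda$* if (1.2) holds for some continuous $\sigma:K\to[0,1]^d$.

For $x\in K$ let

$$A(x):=\{u\in\mathbb R^n: f(x,y)\ge\langle u,y-x\rangle\ \ \forall y\in K\}.$$

A point $x$ with $u\in A(x)$ is a $\|u\|$-solution. Adding two defining inequalities gives

$$\langle u-u',x-x'\rangle\ge-m(x,x')\qquad\text{for } u\in A(x),\ u'\in A(x'). \tag{2.1}$$

**Lemma 2.1** *For each $c\in K$ there is a unique $J(c)\in K$ with $2(c-J(c))\in A(J(c))$. The map $J$ is $2$-Lipschitz, and its fixed points are the solutions of (PEP). For each positive integer $M$, a point of $K$ within $1/M$ of $J(c)$ can be computed with $9M^2$ programs (1.1).*

*Proof* Put $g(x,y):=f(x,y)+2\langle x-c,y-x\rangle$. The required inclusion says that $g(J(c),\cdot)\ge0$ on $K$. Such a point exists by Ky Fan's inequality [7], which applies because $g$ is continuous, convex in $y$ and zero on the diagonal.

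If $x,x'$ correspond to $c,c'$, then (2.1) and (A2) give $\|x-x'\|^2\le2\langle c-c',x-x'\rangle$. This proves uniqueness and the Lipschitz bound. Also, $J(c)=c$ means $0\in A(c)$.

Let $a=J(c)$. Since $g(a,x)\ge0$, (A2) gives $g(x,a)\le-\|x-a\|^2$. Starting from any $x_0\in K$, let $x_{j+1}$ minimize

$$\rho_jg(x_j,y)+\tfrac12\|y-x_j\|^2,\qquad \rho_j=\frac1{j+2},$$

over $K$. This is a program of the form (1.1). The function $g(x_j,\cdot)$ is $3$-Lipschitz, so strong convexity gives

$$\begin{aligned}\|x_{j+1}-a\|^2&\le\|x_j-a\|^2+2\rho_jg(x_j,a)+6\rho_j\|x_{j+1}-x_j\|-\|x_{j+1}-x_j\|^2\\&\le(1-2\rho_j)\|x_j-a\|^2+9\rho_j^2 .\end{aligned}$$

By induction, $\|x_j-a\|^2\le9/(j+1)$. ∎

## 3. A list algorithm for EP

Put $t_\ell:=2(11/12)^\ell$, and let $L$ be the least integer with $t_L\le\epsilon/4$. Set

$$\tau:=t_L,\qquad\delta:=\frac{2^{-L}}3,\qquad M:=\Big\lceil\frac{176(d+\Lambda)}{\tau\delta^2}\Big\rceil. \tag{3.1}$$

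Then $L=O(\log(1/\epsilon))$. Since $(12/11)^8>2$, we also have $M=O((d+\Lambda)\epsilon^{-17})$.

A *sample at* $b\in K$ is a pair $z=(x,u)$, where $x\in K$ satisfies $\|x-J(b)\|\le1/M$ and $u=2(b-x)$. It is computed by Lemma 2.1. Its *residual* at level $\ell$ with centre $c\in K$ is

$$R_\ell(z,c):=\frac{\|u+t_\ell(x-c)\|}{t_\ell}.$$

This computable number measures how well $z$ solves the problem regularized with weight $t_\ell$ around $c$. It is $1$-Lipschitz in $c$, and $R_0(z,c)=\|b-c\|$.

If $c'=(11c+p)/12$, then

$$t_{\ell-1}(x-c')=t_\ell(x-c)+\tfrac1{12}t_{\ell-1}(x-p).$$

Consequently

$$11R_\ell(z,c)\le12R_{\ell-1}(z,c')+\|x-p\|. \tag{3.2}$$

Thus a small residual at one level carries over to the next, provided that $p$ is a good guess for $x$. The algorithm keeps lists of such guesses.

A *node* is a tuple $\Gamma=(c_0,\dots,c_d)$ of points of $K$, together with a level. Its *grid* is

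$$[\Gamma]:=\Big\{\frac1M\sum_{i=0}^dk_ic_i:\ k_i\in\mathbb Z_{\ge0},\ \sum_{i=0}^dk_i=M\Big\}.$$

The grid has at most $(M+1)^d$ points. Each list $Y_\ell(c)$ is indexed by its level and centre, and is shared by all nodes in which that centre occurs. Nodes, lists and samples are never deleted.

**Algorithm 1**

*Data* $x^0\in K$, $\epsilon$, $d$ and $\Lambda$.

*Step 0* Create the node $(x^0,\dots,x^0)$ at level $L$.

*Step 1* For $\ell=L,\dots,1$ in turn, treat every node $\Gamma$ of level $\ell$ as follows.

*Step 1.1* For each $c\in[\Gamma]$ that has no list of level $\ell$ yet, open the list $Y_\ell(c):=\{c\}$.

*Step 1.2* Create, as nodes of level $\ell-1$, all $(d+1)$-tuples with entries in

$$\{(11c+p)/12:\ c\in[\Gamma],\ p\in Y_\ell(c)\}.$$

*Step 2* For every node $\Gamma$ of level $0$ and every $b\in[\Gamma]$ not yet sampled, compute a sample $(x,u)$ at $b$. If $\|u\|\le\epsilon/2$, stop and return $x$.

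*Step 3* Look for a sample $z=(x,u)$ and a list $Y_\ell(c)$ such that

$$\operatorname{dist}(x,Y_\ell(c))>3\big(R_\ell(z,c)+\delta\big). \tag{3.3}$$

If there are such, append $x$ to that list and return to Step 1. Otherwise stop and report failure.

The stopping test is valid whether or not (1.2) holds.

**Lemma 3.1** *A point returned at Step 2 is an $\epsilon$-solution.*

*Proof* Let $\bar x=J(b)$ and $\bar u=2(b-\bar x)\in A(\bar x)$. Then $\|\bar u\|\le\epsilon/2+2/M$. By (A1), for every $y\in K$,

$$f(x,y)\ge f(\bar x,y)-1/M\ge-\epsilon/2-3/M\ge-\epsilon.\qquad∎$$

For the analysis, fix a map $\sigma$ satisfying (1.2). We say that a sample $(x,u)$ has *type* $s\in[0,1]^d$ if there are $\bar x\in K$ and $\bar u\in A(\bar x)$ with

$$\|x-\bar x\|+\|u-\bar u\|\le\frac{11d}M,\qquad\|\sigma(\bar x)-s\|_\infty\le\frac1M. \tag{3.4}$$

A sample may have several types. Taking $\bar x=J(b)$ shows that it has at least one type in $M^{-1}\mathbb Z^d\cap[0,1]^d$.

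**Lemma 3.2** *Let the samples $z=(x,u)$ and $z'=(x',u')$ have a common type. Then, for $1\le\ell\le L$ and $c\in K$,*

$$\|x-x'\|\le R_\ell(z,c)+R_\ell(z',c)+\delta.$$

*Proof* Write $t=t_\ell\in[\tau,2]$ and $\beta=11d/M$, and denote the two residuals by $R,R'$. Choose $(\bar x,\bar u)$ and $(\bar x',\bar u')$ as in (3.4). Then

$$\|\bar u+t(\bar x-c)\|\le tR+2\beta,$$

and likewise for the second pair. By (1.2), $m(\bar x,\bar x')\le2\Lambda/M$. With $D=\|\bar x-\bar x'\|$, inequality (2.1) yields

$$tD^2\le(tR+tR'+4\beta)D+2\Lambda/M.$$

Hence $D\le R+R'+4\beta/t+\sqrt{2\Lambda/(Mt)}$, and

$$\|x-x'\|\le D+2\beta\le R+R'+\frac{88d}{M\tau}+\sqrt{\frac{2\Lambda}{M\tau}}.$$

By (3.1), each of the last two terms is at most $\delta/2$. ∎

**Lemma 3.3** *Under (1.2), each list has at most $Q:=1+L(M+1)^d$ entries. Algorithm 1 stops after solving at most*

$$\Big(\frac{d+\Lambda}\epsilon\Big)^{O(d^2\log(1/\epsilon))} \tag{3.5}$$

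*programs (1.1). The remaining arithmetic work is at most $n$ times a bound of the same form.*

*Proof* Fix a list. Suppose that $z'$ and later $z$ are appended to it, and that they have a common type. Let $R'$ and $R$ be their residuals for this list. By (3.3) and Lemma 3.2,

$$3(R+\delta)<\|x-x'\|\le R+R'+\delta,$$

so $R+\delta<(R'+\delta)/2$.

The list is never empty and $K$ has diameter at most $1$. Therefore every appended sample satisfies $\delta\le R+\delta<1/3=2^L\delta$. It follows that at most $L$ samples of a given type are appended. Each sample has one of $(M+1)^d$ grid types, which proves the first claim.

Since lists only grow, a node generates at most

$$H:=\big((M+1)^dQ\big)^{d+1}$$

nodes at the next level during the whole run. There are thus at most $2H^L$ nodes, at most $2H^L(M+1)^d$ lists, and at most that many samples. Each sample costs $9M^2$ programs. Each return to Step 1 enlarges a list, and the work in one pass is $n$ times a polynomial in the numbers just bounded. Finally, $\log H=O(d^2\log M)$, which gives (3.5). ∎

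It remains to show that the lists, although short, always lead to a solution.

**Theorem 3.4** *Let $K$ have diameter at most $1$. Suppose that $f$ satisfies (A1) and (A2) and is monotone up to $d$ aggregates with constant $\Lambda$. Then Algorithm 1 returns an $\epsilon$-solution of (PEP) within the bound (3.5). The constant in the exponent is absolute.*

*Proof* By Lemmas 3.1 and 3.3, it is enough to exclude failure at Step 3. Suppose that failure occurs. Then all nodes generated by the final lists exist, and all grid points of nodes of level $0$ have been sampled. Moreover,

$$\operatorname{dist}(x,Y_\ell(c))\le3\big(R_\ell(z,c)+\delta\big) \tag{3.6}$$

for every sample $z=(x,u)$ and every list. We will exhibit a sample that passes the test in Step 2.

*(a) Triangulations.* For $0\le\ell\le L+1$, put $h_\ell=M^{-(L+1-\ell)}$. Let $\mathcal T_\ell$ be the Freudenthal–Kuhn triangulation of $[0,1]^d$ with mesh $h_\ell$ (see [15]). It is cut out by the hyperplanes $s_i\in h_\ell\mathbb Z$ and $s_i-s_j\in h_\ell\mathbb Z$. In particular, $\mathcal T_\ell$ refines $\mathcal T_{\ell+1}$.

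A simplex of $\mathcal T_{\ell+1}$ has vertices $v^0$ and $v^j=v^{j-1}+h_{\ell+1}e_{\pi(j)}$, $j=1,\dots,d$, for some permutation $\pi$. Its points are

$$v^0+\sum_{j=1}^d\xi_j(v^j-v^{j-1}),\qquad1\ge\xi_1\ge\dots\ge\xi_d\ge0.$$

The vertices of $\mathcal T_\ell$ in this simplex are the points with all $\xi_j\in M^{-1}\mathbb Z$. Now let $C:[0,1]^d\to K$ be affine on each simplex of $\mathcal T_{\ell+1}$. The description above has two consequences.

1. If a vertex $v$ of $\mathcal T_\ell$ lies in the simplex with vertices $v^0,\dots,v^d$, then $C(v)\in[(C(v^0),\dots,C(v^d))]$.
2. If $s,s'$ lie in one simplex of $\mathcal T_\ell$, then $\|C(s)-C(s')\|\le d/M\le\delta$.

*(b) Centres as functions of the aggregate.* We construct continuous maps $C_L,\dots,C_0:[0,1]^d\to K$ with the following property: on each simplex of $\mathcal T_{\ell+1}$, the map $C_\ell$ is affine, and its values at the vertices form a node of level $\ell$.

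Take $C_L\equiv x^0$. Suppose that $C_\ell$ has been constructed, with $\ell\ge1$, and let $v$ be a vertex of $\mathcal T_\ell$. By property 1, the list $Y_\ell(C_\ell(v))$ exists. We choose an entry $p_{\ell,v}$ of it as follows.

If no sample has type $v$, take $p_{\ell,v}=C_\ell(v)$. Otherwise, among the samples of type $v$, choose one, $z_v=(x_v,u_v)$, that minimizes $R_\ell(\cdot,C_\ell(v))$. Then take an entry $p_{\ell,v}$ nearest to $x_v$.

Let $z=(x,u)$ be any sample of type $v$. By Lemma 3.2, by (3.6) applied to $z_v$, and by the minimality of $z_v$,

$$\|x-p_{\ell,v}\|\le\|x-x_v\|+\|x_v-p_{\ell,v}\|\le5R_\ell(z,C_\ell(v))+4\delta. \tag{3.7}$$

Let $P_\ell$ be the piecewise affine map on $\mathcal T_\ell$ with $P_\ell(v)=p_{\ell,v}$, and put

$$C_{\ell-1}:=(11C_\ell+P_\ell)/12.$$

This map is affine on each simplex of $\mathcal T_\ell$. Such a simplex lies in a single simplex of $\mathcal T_{\ell+1}$. By property 1 and Step 1.2, the values of $C_{\ell-1}$ at its vertices form a node of level $\ell-1$. This completes the construction.

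*(c) A consistent value of the aggregate.* The map $s\mapsto\sigma(J(C_0(s)))$ sends $[0,1]^d$ continuously into itself. By Brouwer's theorem it has a fixed point $s^*$. Put

$$\bar x=J(C_0(s^*)),\qquad\bar u=2(C_0(s^*)-\bar x)\in A(\bar x),$$

so that $\sigma(\bar x)=s^*$.

For $0\le\ell\le L$, choose a simplex $\Sigma_\ell$ of $\mathcal T_\ell$ containing $s^*$. Let $v_0$ be a vertex of $\Sigma_0$. By property 1, the algorithm has computed a sample $z=(x,u)$ at $C_0(v_0)$. Property 2 and Lemma 2.1 give

$$\|x-\bar x\|\le\frac1M+\frac{2d}M\le\frac{3d}M,\qquad\|u-\bar u\|\le\frac{8d}M.$$

For $1\le\ell\le L$, each vertex $v$ of $\Sigma_\ell$ satisfies $\|v-s^*\|_\infty\le h_\ell\le1/M$. Hence $z$ has type $v$ for every such vertex, at every level.

*(d) The residual of this sample.* Put $r_\ell=R_\ell(z,C_\ell(s^*))$. By property 2, $r_0\le\delta$, and $R_\ell(z,C_\ell(v))\le r_\ell+\delta$ for each vertex $v$ of $\Sigma_\ell$. The point $P_\ell(s^*)$ is a convex combination of the corresponding $p_{\ell,v}$. So (3.7) gives

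$$\|x-P_\ell(s^*)\|\le5r_\ell+9\delta.$$

Apply (3.2) with $c=C_\ell(s^*)$ and $p=P_\ell(s^*)$. We obtain $11r_\ell\le12r_{\ell-1}+5r_\ell+9\delta$, and therefore

$$r_\ell+2\delta\le2(r_{\ell-1}+2\delta).$$

Thus $r_L\le3\cdot2^L\delta=1$. Since $C_L\equiv x^0$,

$$\|u\|\le\tau\big(r_L+\|x-x^0\|\big)\le2\tau\le\epsilon/2.$$

The algorithm would have stopped at Step 2 when it computed $z$, a contradiction. ∎

*Remark 3.1* The parameters $d$ and $\Lambda$ need not be known. Run Algorithm 1 for all pairs $(d,\Lambda)=(i,2^j)$, $i,j\ge1$, giving each run a share of the time proportional to $(ij)^{-2}$. By Lemma 3.1, the first output is correct. Its cost satisfies (3.5) for every pair $(d,\Lambda)$ for which (1.2) holds. By (A2), one such pair is always $(n,n)$, with $\sigma$ a translation. The combined algorithm therefore solves every problem satisfying (A1) and (A2).

*Remark 3.2* Inequality (1.2) is used only in Lemma 3.2. That proof remains valid if $\tau\delta^2/8$, which is at least a constant times $\epsilon^{17}$, is added to the right side of (1.2). So Theorem 3.4 also covers problems that have the structure only up to this error.

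## 4. A continuation algorithm for mixed variational inequalities

With one more derivative, the cost can be bounded without reference to any aggregate. In this section

$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x), \tag{4.1}$$

so that $m(x,y)=-\langle F(x)-F(y),x-y\rangle$. Let $K_\epsilon$ be the closed $\epsilon$-neighbourhood of $K$. We assume:

**(B1)** $\varphi$ is convex and $1$-Lipschitz on $K$;

**(B2)** $F$ is continuously differentiable near $K_\epsilon$, and on $K_\epsilon$ we have $\|F\|\le1$, $\|DF\|\le1$ and $DF$ is $1$-Lipschitz.

The algorithm may evaluate $F$ and $DF$, and may compute eigendecompositions.

*Definition 4.1* For $\eta>0$, let $N(\eta)$ be the largest cardinality of a subset of $K_\epsilon$ in which any two distinct points satisfy

$$\langle F(x)-F(y),x-y\rangle<-\eta.$$

For a monotone map, $N(\eta)=1$. Below we write

$$N:=N(10^{-12}\epsilon^6),\qquad\tau:=\epsilon/2,\qquad r:=\tau^2/240.$$

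Let $\Theta$ be the set of numbers $\tau+jr^2$, $j=0,1,\dots$, that do not exceed $2/r$. Then $|\Theta|=O(\epsilon^{-6})$.

For $p\in K$, let $-\lambda_1,\dots,-\lambda_k$ be the eigenvalues below $-\tau/2$ of the symmetric part of $DF(p)$. Let $e_1,\dots,e_k$ be corresponding orthonormal eigenvectors. Put

$$B_p:=\sum_{i=1}^k\lambda_ie_ie_i^T,\qquad E_p:=\{B_ph:\|h\|\le3r\}.$$

Let $W_p$ be the set of points of the lattice $(r^2/\sqrt k)\sum_i\mathbb Ze_i$ that lie in $2E_p$. If $k=0$, put $W_p=\{0\}$. The ellipsoid $E_p$ is aligned with the lattice, so $W_p$ can be listed one coordinate at a time.

**Lemma 4.1** *Every point of $E_p$ is within $r^2$ of $W_p$, and $|W_p|\le N$.*

*Proof* We may assume $k\ge1$. The semiaxes of $E_p$ exceed $r^2$, and the lattice cubes have diameter $r^2$. Rounding to the lattice proves the first claim. The cubes centred at $W_p$ lie in $3E_p$, so

$$|W_p|\le(3\sqrt k/r^2)^k\operatorname{vol}_kE_p.$$

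Take a maximal subset of $E_p$ whose mutual distances exceed $r^2/13$. The balls of radius $r^2/13$ about its points cover $E_p$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, and $13>3\sqrt{2\pi e}$. Hence this subset has at least $|W_p|$ points.

Write its points as $B_ph_i$, with $h_i$ in the range of $B_p$ and $\|h_i\|\le3r$. Put $y_i=p+\tau h_i/(12r)$. Then $\|y_i-p\|\le\tau/4$, so $y_i\in K_\epsilon$. For $g=y_i-y_j$ with $i\ne j$, (B2) gives

$$\begin{aligned}\langle F(y_i)-F(y_j),g\rangle&\le-\langle B_pg,g\rangle+\tfrac\tau4\|g\|^2\le-\tfrac12\langle B_pg,g\rangle\\&\le-\tfrac12\|B_pg\|^2<-\tfrac12\Big(\frac{\tau r}{156}\Big)^2<-10^{-12}\epsilon^6.\end{aligned}$$

So there are at most $N$ such points. ∎

Fix $x^0\in K$. For $p\in K$, $w\in W_p$ and $t\in\Theta$, define the affine map

$$G(x):=F(p)+(DF(p)+B_p)(x-p)-w+t(x-x^0).$$

It is strongly monotone with modulus $t/2$ and Lipschitz with constant $2+t$. There is therefore a unique $\bar x\in K$ with

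$$\langle G(\bar x),y-\bar x\rangle+\varphi(y)-\varphi(\bar x)\ge0\qquad\forall y\in K. \tag{4.2}$$

The forward–backward iteration for (4.2), with step $t/(2(2+t)^2)$, contracts by a factor of at most $(1-\tau^2/36)^{1/2}$. Each of its steps is a program (1.1) with a suitable $z$. Thus $O(\epsilon^{-2}\log(1/\epsilon))$ programs produce a point $x\in K$ with $\|x-\bar x\|\le r^2/\tau$.

We call this point the *candidate* for $(p,w,t)$. It is *admissible* if

$$\|x-p\|\le4r\qquad\text{and}\qquad\|w-B_p(x-p)\|\le16r^2/\tau. \tag{4.3}$$

**Algorithm 2**

*Step 0* Set $X:=\{x^0\}$.

*Step 1* Choose an unprocessed $p\in X$. If there is none, stop and report failure.

*Step 2* For each $(w,t)\in W_p\times\Theta$, compute the candidate $x$. If it is admissible, proceed as follows.

*Step 2.1* If $t=\tau$, stop and return $x$.

*Step 2.2* If $\operatorname{dist}(x,X)>r$, add $x$ to $X$.

*Step 3* Mark $p$ as processed and return to Step 1.

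**Lemma 4.2** *A point returned by Algorithm 2 is an $\epsilon$-solution. At all times, $|X|\le1+N|\Theta|$.*

*Proof* Let $x$ be admissible, and let $\bar x$ solve the corresponding problem (4.2). Then $u:=F(\bar x)-G(\bar x)$ belongs to $A(\bar x)$, and $\|\bar x-p\|\le5r$. Taylor's formula and (4.3) give

$$\|u+t(\bar x-x^0)\|\le\tfrac12(5r)^2+17r^2/\tau\le30r^2/\tau. \tag{4.4}$$

The function $f(\cdot,y)$ is $3$-Lipschitz on $K$. If $t=\tau$, it follows that

$$f(x,y)\ge-\tau-33r^2/\tau\ge-\epsilon\qquad\forall y\in K.$$

Now let $x,x'$ be added to $X$ with the same value of $t$. Then $D:=\|\bar x-\bar x'\|\ge r-2r^2/\tau\ge r/2$. By (2.1) and (4.4),

$$m(\bar x,\bar x')\ge tD^2-\frac{60r^2}\tau D\ge\frac{\tau r^2}8>10^{-12}\epsilon^6.$$

Hence at most $N$ points are added for each $t\in\Theta$. ∎

**Theorem 4.3** *Let $K$ have diameter at most $1$, and let $f$ be given by (4.1), with (B1) and (B2). Then Algorithm 2 returns an $\epsilon$-solution. It uses $O(\epsilon^{-6}N)$ evaluations of $(F,DF)$ and eigendecompositions, and*

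$$O\big(\epsilon^{-14}\log(1/\epsilon)\,N^2\big)$$

*programs (1.1). The constants are absolute, and $N$ need not be known.*

*Proof* The bounds follow from Lemmas 4.1 and 4.2. Suppose that the algorithm reports failure. For $t\in[\tau,2/r]$, consider the problem of finding $x\in K$ with

$$f(x,y)+t\langle x-x^0,y-x\rangle\ge0\qquad\forall y\in K. \tag{4.5}$$

Its solutions are the fixed points of the map

$$x\mapsto\operatorname*{argmin}_{y\in K}\Big\{f(x,y)+t\langle x-x^0,y-x\rangle+\tfrac12\|y-x\|^2\Big\},$$

which is continuous in $(x,t)$.

Browder's theorem [4] states that, for a continuous family of self-maps of a compact convex set in $\mathbb R^n$ indexed by a compact interval, some connected set of pairs (fixed point, index) projects onto the whole interval. Let $\mathcal C\subset K\times[\tau,2/r]$ be such a set. At $t=2/r$, taking $y=x^0$ in (4.5) gives $\|x-x^0\|\le r$.

Let $(x^*,t^*)\in\mathcal C$ satisfy $\|x^*-p\|\le3r$ for some $p\in X$. Choose $w\in W_p$ within $r^2$ of $B_p(x^*-p)$. Choose $t\in\Theta$ within $r^2$ of $t^*$, taking $t=\tau$ if $t^*=\tau$. For the corresponding map $G$,

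$$\|G(x^*)-F(x^*)-t^*(x^*-x^0)\|\le\tfrac12(3r)^2+2r^2\le7r^2.$$

Comparing (4.2) with (4.5) and using strong monotonicity, we get $\|\bar x-x^*\|\le14r^2/\tau$. So the candidate $x$ satisfies

$$\|x-x^*\|\le15r^2/\tau\le r.$$

Since $\|B_p\|\le1$, both inequalities in (4.3) hold. The point $p$ was processed, so Step 2.2 ensures $\operatorname{dist}(x,X)\le r$. Hence $\operatorname{dist}(x^*,X)\le2r$.

It follows that the pairs in $\mathcal C$ with $\operatorname{dist}(x^*,X)<3r$ form a nonempty subset that is both open and closed in $\mathcal C$. By connectedness this subset is all of $\mathcal C$. In particular it contains a pair with $t^*=\tau$. The argument above then gives an admissible candidate with $t=\tau$, and the algorithm would have stopped at Step 2.1. ∎

**Corollary 4.4** *In the setting of Theorem 4.3, suppose that $m(x,y)\le\Lambda\|\sigma(x)-\sigma(y)\|_\infty$ on $K_\epsilon\times K_\epsilon$ for some map $\sigma:K_\epsilon\to[0,1]^d$. Then Algorithm 2 needs $(\Lambda/\epsilon)^{O(d)}$ programs.*

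*Proof* Divide $[0,1]^d$ into cubes of side at most $\eta/\Lambda$. Two points whose images lie in the same cube satisfy $m\le\eta$. Hence $N(\eta)\le\lceil\Lambda/\eta\rceil^d$. ∎

## 5. Examples and a lower bound

In the examples, the normalizations are understood to be achieved by rescaling. The first one shows that a single aggregate already takes us outside the scope of [16].

*Example 5.1* Let $K$ be the disc of radius $1/2$ about the origin in $\mathbb R^2$, and let

$$f(x,y)=\langle Px,y-x\rangle,\qquad P=\begin{bmatrix}-1&-2\\2&0\end{bmatrix}.$$

Here $m(x,y)=(x_1-y_1)^2$, so (1.2) holds with $d=1$. The eigenvalues of $P$ satisfy $\lambda^2+\lambda+4=0$ and are not real. Therefore $0$ is the only solution of (PEP). It does not solve the dual problem, since $f(y,0)=y_1^2$. As every dual solution would solve (PEP), the dual problem has no solution.

Near $0$, the Euclidean extragradient map with step $\rho$ is $I-\rho P+\rho^2P^2$. Both of its eigenvalues have squared modulus

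$$1+\rho(1-3\rho+4\rho^2+16\rho^3)>1.$$

So the solution is repelling for every $\rho>0$. Theorems 3.4 and 4.3 both apply to this problem.

*Example 5.2* Suppose $f(x,y)=g(\sigma(x);x,y)$, where $g(s;\cdot,\cdot)$ is monotone for each $s$ and $g$ is $\Lambda$-Lipschitz in $s$ for the maximum norm. Then (1.2) holds.

The first-order conditions of a Cournot market have this form. With convex costs $c_i$, a smooth decreasing inverse demand $p$ and total output $s$, take

$$g(s;x,y)=\sum_i\big[c_i(y_i)-c_i(x_i)-(p(s)+x_ip'(s))(y_i-x_i)\big].$$

Indeed, $g(s;x,y)+g(s;y,x)=p'(s)\|x-y\|^2\le0$. In this model the aggregate is visible. Theorem 3.4 applies equally to a Lipschitz, weakly monotone model that is available only through (1.1), when the quantities responsible for its nonmonotonicity have not been identified.

*Example 5.3* Let $T:K\to K$ be Lipschitz, and suppose that

$$\|Tx-Ty\|\le\|x-y\|+\Lambda\|\sigma(x)-\sigma(y)\|_\infty$$

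for some continuous $\sigma:K\to[0,1]^d$. Then $f(x,y)=\langle x-Tx,y-x\rangle$ satisfies (1.2). Taking $y=Tx$ shows that an $\epsilon^2$-solution has $\|x-Tx\|\le\epsilon$. For fixed $d$, $\Lambda$ and Lipschitz constant, an $\epsilon$-approximate fixed point is thus found with $\exp(O(\log^2(1/\epsilon)))$ evaluations of $T$ and projections onto $K$, in any dimension.

*Example 5.4* In Theorem 4.3, let $F=F_0+F_1$ with $F_0$ monotone. Two points of $K_\epsilon$ are at distance at most $2$. Hence $N(\eta)$ is at most the number of balls of radius $\eta/4$ needed to cover $F_1(K_\epsilon)$. The algorithm is given only the sum $F$, and its cost is governed by the best such decomposition.

Finally, we show that the dependence on $d$ and $N$ cannot be removed. We use the following consequence of [8]. For each fixed $d\ge3$ there is a Lipschitz constant for which any deterministic algorithm needs $\Omega(\omega^{2-d})$ evaluations, in the worst case, to find an $\omega$-approximate fixed point of a self-map of $[0,1]^d$ with that constant.

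**Proposition 5.1** *Fix $d\ge3$. Consider the problems that satisfy the assumptions of both Theorem 3.4 and Theorem 4.3, with $n=d$, $\Lambda=1$, $\varphi=0$ and $\sigma$ the identity. Any deterministic algorithm that finds an $\epsilon$-solution of each of them needs $\Omega(\epsilon^{-(d-2)/3})$ evaluations of $(F,DF)$ or programs (1.1) in the worst case, as $\epsilon\to0$.*

*Proof* Constants in this proof may depend on $d$. Let $K=[0,d^{-1/2}]^d$, and let $T:K\to K$ be a rescaled map from the class above. Extend $T$ to $\mathbb R^d$ by composing it with the projection onto $K$. Define

$$T_\omega(x):=\sum_{j\in\mathbb Z^d}T(\omega j)\,b(x/\omega-j),$$

where $b$ is the centred tensor product cubic B-spline. Its integer translates form a nonnegative $C^2$ partition of unity. Consequently $T_\omega$ takes values in $K$, and

$$\|T_\omega-T\|\le C\omega,\qquad\|DT_\omega\|\le C,\qquad\|D^2T_\omega\|\le C/\omega.$$

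Put $F(x)=\kappa\omega(x-T_\omega(x))$. For a sufficiently small constant $\kappa>0$, all the stated assumptions hold. An evaluation of $(F,DF)$, or a program (1.1), can be carried out with at most $4^d$ evaluations of $T$.

Let $\epsilon=\kappa\omega^3$, and let $x$ be an $\epsilon$-solution. Taking $y=T_\omega(x)$ gives $\|x-T_\omega(x)\|\le\omega$. Hence $\|x-T(x)\|\le(C+1)\omega$, and the bound from [8] completes the proof. ∎

*Remark 5.1* For these problems $m(x,y)\le\|x-y\|^2$, so $N=O(\epsilon^{-3d})$. Letting $d$ grow shows that no deterministic algorithm has a bound $O(\epsilon^{-a}N^b)$ with fixed $a$ and $b<1/9$ under the assumptions of Theorem 4.3. Proposition 5.1 also shows that the exponent $O(d)$ in Corollary 4.4 has the optimal order.

For nonsmooth bifunctions a gap remains. The bound of Theorem 3.4 is quasi-polynomial in $1/\epsilon$ for fixed $d$, and we do not know whether it can be made polynomial. All the bounds here are worst-case guarantees with large constants, and we make no claim about numerical efficiency.
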